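# Sharp Limits on Higher-Order Interior-Point Sensitivity Analysis in Linear and Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yıldırım and Todd restore feasibility after a right-hand side perturbation by one Newton step, which is an affine function of the perturbation. We determine how much can be gained, in the worst case, by using any rational function of degree $d$ with a common denominator. This class contains higher-order corrections computed from one factorization with fixed parameters. For problems with $m\ge4$ constraints and even $d$, the fraction of the symmetrized optimal partition region that can always be covered lies between two Gegenbauer zeros, whose ratio is at most $\sqrt{(m+1)/(m-1)}$. For $m\ge 6$ and $d\ge2$, this fraction is $(1+O(d^{-2/3}))\sqrt{1-m^2/(m+d)^2}$. The upper bound comes from degenerate linear programs. The lower bound is an existence result for all linear and semidefinite programs with strictly feasible primal and dual solutions. It rests on an extension of John's theorem to all even degrees.

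**Key words.** sensitivity analysis – interior-point methods – degeneracy – semidefinite programming – John's theorem

## 1. Introduction

This paper studies how far the interior-point approach to sensitivity analysis can be extended in linear programming (LP) and semidefinite programming (SDP). In the approach of Yıldırım and Todd [21], one takes a single Newton step from a strictly feasible point, and asks for which perturbations the result is feasible with no larger duality gap. For an LP with a unique, nondegenerate solution, they show that these perturbations asymptotically form the symmetrized region of the optimal basis.

Under degeneracy, the appropriate benchmark is the optimal partition [1, 10]. Yıldırım and Todd [22] recover the symmetrized partition bounds for a special type of degeneracy, and prove a weaker relationship in general. Yıldırım [20] obtains convergence results for SDP under nondegeneracy assumptions. All of these results concern the Newton step. However, the same factorization also yields Mehrotra's corrector [15], repeated correctors, and power series [16], and these are polynomials in the perturbation. It is natural to ask whether they, or some better formula, can remove the loss caused by degeneracy.

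We answer this question for all formulas that are ratios of polynomials of degree at most $d$ with a common denominator. For $m\ge4$ constraints and every even $d$, we determine the best worst-case fraction of the benchmark region to within a factor $1+O(1/m)$. In particular, as $m\to\infty$, a fixed fraction $\rho\in(0,1)$ requires degree
$$\Big(\frac1{\sqrt{1-\rho^2}}-1+o(1)\Big)m,$$
and this degree suffices, whatever the number of variables or the conditioning of the problem. Our extremal examples have very many columns. We therefore also give an LP with $2(m-1)$ columns and entries $0,\pm1$ that shows the same loss up to a factor $O(\log^{3/2}2d)$.

The main step is geometric. We show that a shrunken copy of any centrally symmetric convex body in $\mathbb R^r$ has nonnegative rational barycentric coordinates of a prescribed even degree. The shrinkage needed is no worse than for the Euclidean ball in $\mathbb R^{r+1}$.

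Several earlier results are related. John's theorem [11] gives the case of degree two. The closest work in higher degree is that of Barvinok, who approximates norms by polynomials [2] and convex bodies by polytopes with few vertices [3], with a loss of order $\sqrt{r/d}$ for $d\le r$. Li [14] shows that the former trade-off is attained by the cross-polytope. These results do not express a point as a convex combination with weights of low degree, which is what restoring feasibility requires. Our theorem does so, and it also improves the constant in [3, Corollary 1.3]. Rational coordinates on a whole polytope are classical, but their degree depends on the number of facets [18]; see also [19]. In adjustable robust optimization, Bertsimas and Goyal [4] analyze affine policies for nonnegative uncertain right-hand sides, and Bertsimas, Iancu and Parrilo [5] study polynomial policies.

We also borrow several techniques. Extreme Gegenbauer zeros govern nonnegative polynomials on the sphere [8, 9, 12], and Section 3.1 is a direct application of this fact. Averaging the diagonal of a reproducing kernel to obtain a dimension goes back to Kiefer and Wolfowitz [13], and dimension counting also drives [2, 3]. Inequality (14) is a discrete comparison in the manner of Cheng [7]. The role of sparse vectors in Section 3.2 is similar to that in the lower bounds of Canonne et al. [6].

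Section 2 defines the problem and states the main theorem. Section 3 presents the examples, and Section 4 constructs the matching corrections. Section 5 discusses the scope of the results.

## 2. Corrections of Higher Degree

For $\Delta b\in\mathbb R^m$, we consider the pair
$$\min\{C\bullet X:\ \mathcal AX=b+\Delta b,\ X\succeq0\},\qquad \max\{(b+\Delta b)^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\}.\tag{1}$$
Here $\mathcal A$ is a surjective linear map from symmetric matrices to $\mathbb R^m$. LP is the case in which all matrices are diagonal, and we then write $A,c,x,s$. The vector of ones is $e$. Throughout, we assume that a strictly feasible point $\bar Z=(\bar X,\bar y,\bar S)$ is given for $\Delta b=0$.

### 2.1. Interior-Point Corrections

For LP, the step of [21] solves
$$A\Delta x=\Delta b,\qquad A^T\Delta y+\Delta s=0,\qquad \bar S\Delta x+\bar X\Delta s=0.\tag{2}$$
For SDP, the last equation is symmetrized, and we take the NT or the H..K..M direction. Let $Z^N(\Delta b)=(X^N,y^N,S^N)$ be the resulting triple. It is affine in $\Delta b$ and satisfies the equality constraints in (1). The proofs of Propositions 1 and 4 in [21] show that, for every $\Delta b$,
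$$C\bullet X^N-(b+\Delta b)^Ty^N\le\bar X\bullet\bar S.\tag{3}$$

A *correction of degree $d$* is a map $\Delta b\mapsto P(\Delta b)/\tau(\Delta b)$ into triples $(X,y,S)$, where the scalar $\tau$ and all entries of $P$ are polynomials of degree at most $d$. Their coefficients may depend in any way on the problem and on $\bar Z$.

Thus $Z^N$ has degree one. Solving (2) again with last right-hand side $(-\Delta x_i\Delta s_i)_i$ gives degree two, and $j$ such repetitions give degree $2^j$. Fixed centering terms do not raise the degree. Taylor polynomials of the central point as a function of $\Delta b$ are also included, as are rational approximants with a common denominator.

### 2.2. The Optimal Partition Region

Let $(y^*,S^*)$ lie in the relative interior of the dual optimal set for $\Delta b=0$. Put
$$\mathcal F=\{X\succeq0:\ X\bullet S^*=0\},\qquad K=\{w:\ b+w\in\mathcal A\mathcal F,\ b-w\in\mathcal A\mathcal F\}.$$
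So $w\in K$ means that $(y^*,S^*)$ has a complementary primal feasible solution after each of the perturbations $w$ and $-w$. We call $K$ the *symmetrized optimal partition region*. For an LP with a unique, nondegenerate solution and optimal basis $B$, it is the set $\|(X_B^*)^{-1}B^{-1}w\|_\infty\le1$ of [21].

The set $K$ is convex and $K=-K$. It is also compact. Indeed, the pairs $X_+,X_-\in\mathcal F$ whose average is primal optimal form a compact set, and $K$ is its image under $\mathcal A(X_+-X_-)/2$.

A correction *covers the fraction* $\rho\in[0,1]$ if, for every $\Delta b\in\rho K$, its denominator is positive and its value is feasible for (1) with duality gap at most $\bar X\bullet\bar S$. For each problem and starting point, take the supremum of the fractions covered in degree $d$. Let $\rho^*(m,d)$ be the infimum of these suprema over all problems with $m$ constraints and all starting points.

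### 2.3. Comparison of the Corrections with the Partition Region

For $r\ge2$, define the Gegenbauer polynomials by $G_0=1$, $G_1=t$, and
$$(2j+r-2)\,t\,G_j=(j+r-2)G_{j+1}+jG_{j-1},\qquad j\ge1.\tag{4}$$
They are orthogonal for the distribution of one coordinate of a uniformly random unit vector in $\mathbb R^r$. Let $\zeta_k(r)$ be the largest zero of $G_{k+1}$. For example, $\zeta_1(r)=1/\sqrt r$ and $\zeta_2(r)=\sqrt{3/(r+2)}$. The standard facts on orthogonal and trigonometric polynomials used below can be found in [17].

**Theorem 1.** *For all $m\ge4$ and $k\ge1$,*
$$\zeta_k(m+1)\ \le\ \rho^*(m,2k)\ \le\ \zeta_k(m-1).$$
*The same bounds hold if only LPs are admitted in the definition of $\rho^*$.*

The two bounds are proved in Propositions 1 and 3. First we show how close they are. For $r\ge3$, the number $\zeta_k(r)$ is the largest eigenvalue of the symmetric tridiagonal matrix of order $k+1$ with zero diagonal and off-diagonal entries
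$$\beta_j(r)=\Big(\frac{j(j+r-3)}{(2j+r-2)(2j+r-4)}\Big)^{1/2},\qquad 1\le j\le k.$$
This eigenvalue is monotone in the entries. Moreover,
$$\frac{\beta_j(r+2)^2}{\beta_j(r)^2}=\frac{j+r-1}{j+r-3}\cdot\frac{2j+r-4}{2j+r}\ge\frac{2j+r-2}{2j+r}\ge\frac r{r+2}.$$
Hence the bounds in Theorem 1 differ by a factor of at most $\sqrt{(m+1)/(m-1)}$, for every $k$.

**Corollary 1.**

*(i) For fixed $k\ge1$, $\sqrt m\,\rho^*(m,2k)\to\xi_k$ as $m\to\infty$, where $\xi_k$ is the largest zero of the Hermite polynomial of degree $k+1$ for the weight $e^{-t^2/2}$.*

*(ii) Uniformly for $m\ge6$ and $d\ge2$,*
$$\rho^*(m,d)=\big(1+O(d^{-2/3})\big)\sqrt{1-\frac{m^2}{(m+d)^2}}.$$

*(iii) Uniformly for $d\ge m\ge6$, we have $1-\rho^*(m,d)=\Theta(m^2/d^2)$.*

*Proof.* Part (i) follows from $\sqrt r\,\beta_j(r)\to\sqrt j$.

Next, put $\psi(s,d)=\sqrt{1-s^2/(s+d)^2}$, so that $\psi(s,2j)^2=4j(j+s)/(2j+s)^2$. For $r\ge5$, cross-multiplication gives $\psi(r-3,2j)\le2\beta_j(r)\le\psi(r-4,2j)$. We bound the eigenvalue above by row sums, and below by using the trailing principal submatrix of order $L+1$. This gives, for $1\le L\le k$,
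$$\psi\big(r-3,\,2(k-L+1)\big)\cos\frac{\pi}{L+2}\ \le\ \zeta_k(r)\ \le\ \psi(r-4,2k).$$
For even $d$, the choice $L=\lceil k^{1/3}\rceil$ yields (ii), and $L=\lceil k/2\rceil$ yields (iii). Odd degrees follow because $\rho^*$ is nondecreasing in $d$. □

## 3. Limitations in Linear Programming

The arguments of this section use only primal feasibility. They therefore hold for every starting point, even if the duality gap is allowed to grow. They also apply when the LP is written as an SDP, by taking the diagonal of $X$.

### 3.1. A Worst-Case Family

Let $r=m-1$, and let $\{a_1,\dots,a_n\}$ be a spanning set in $\mathbb R^r$ that is symmetric about the origin. Consider
$$\min\Big\{e^Tx:\ e^Tx=1,\ \sum_ix_ia_i=0,\ x\ge0\Big\}.\tag{5}$$
The point $x=e/n$, $y=0$, $s=e$ is strictly feasible. Every primal feasible point is optimal, so $s^*=0$. Hence $K$ contains $\{0\}\times\operatorname{conv}\{a_i\}$.

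**Proposition 1.** *Let $r\ge2$ and $0<\delta<1$. Suppose the $a_i$ are unit vectors whose convex hull contains the ball of radius $1-\delta$ about the origin. If a correction of degree $2k$ for (5) covers the fraction $\rho$, then $(1-\delta)\rho\le\zeta_k(r)$.*

*Proof.* Let $z$ be a uniformly random unit vector. We first claim that
$$\mathbb E[p(z)\,a^Tz]\le\zeta_k(r)\,\mathbb E[p(z)]\tag{6}$$
whenever $\|a\|=1$ and $p$ is a polynomial of degree at most $2k$ that is nonnegative on the sphere.

Average $p$ over the orthogonal maps fixing $a$. This changes neither side of (6). On the sphere, it replaces $p$ by $g(a^Tz)$, where $\deg g\le2k$ and $g\ge0$ on $[-1,1]$. Gauss quadrature at the zeros of $G_{k+1}$ has positive weights and is exact for both $g(t)$ and $tg(t)$. This proves (6).

Now evaluate the correction at $\Delta b=(0,(1-\delta)\rho z)$, and write $x_i=p_i(z)/\tau(z)$. On the sphere,
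$$p_i\ge0,\qquad\sum_ip_i=\tau>0,\qquad\sum_ip_ia_i=(1-\delta)\rho\,\tau z.$$
Taking the inner product of the last equation with $z$ and applying (6), we obtain
$$(1-\delta)\rho\,\mathbb E\tau=\sum_i\mathbb E[p_i(z)\,a_i^Tz]\le\zeta_k(r)\,\mathbb E\tau.\qquad\square$$

Letting $\delta\to0$ proves the upper bound in Theorem 1.

### 3.2. A Small Example

We now take the $a_i$ to be the coordinate vectors and their negatives:
$$\min\{e^T(x^++x^-):\ e^T(x^++x^-)=1,\ x^+-x^-=0,\ x^\pm\in\mathbb R^r_+\}.\tag{7}$$
In this subsection, $c_0,c_1,\dots$ are positive absolute constants.

**Proposition 2.** *If a correction of degree $d\ge1$ for (7) covers the fraction $\rho$, then*
$$\rho\le c_0\sqrt{d/r}\,\log^{3/2}(2d).$$

The proof uses the following inequality.

**Lemma 1.** *Let $N\ge1$ be an integer. If $p$ has degree at most $N$ and is nonnegative on $[-1,1]$, then*
$$p'(0)^2\le c_1(N\log2N)^3\,p(0)\int_{-1}^1p(u)(1-|u|)^N\,du.$$

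*Proof.* Define
$$J(\theta)=\prod_{i\ge0:\ 2^i\le N}(\cos2^i\theta)^{2\lceil4N/2^i\rceil}.$$
This trigonometric polynomial is even, has period $\pi$, and has degree $O(N\log2N)$. Also $0\le J\le J(0)=1$. We claim that
$$J(\theta)\le \exp(6)\,(1-|\sin\theta|)^N.\tag{8}$$
It suffices to consider $0\le\theta\le\pi/2$.

If $\theta\ge\pi/3$, then $\cos^4\theta\le1-\sin\theta$, so the factor with $i=0$ gives (8). If $\theta<\pi/3$, convexity of $-\log(1-\sin\theta)$ gives $1-\sin\theta\ge\exp(-2\theta)$. This settles the case $\theta\le3/N$. In the remaining case, some $2^i\le N$ satisfies $2^i\theta\in[\pi/3,2\pi/3)$. The corresponding factor is at most $4^{-4N/2^i}\le\exp(-2N\theta)$, and (8) follows.

Let $g(\theta)=p(\sin\theta)J(\theta)\cos^2\theta$. It is nonnegative, of degree at most $L=O(N\log2N)$, and satisfies $g(0)=p(0)$ and $g'(0)=p'(0)$. By the Fejér–Riesz theorem, $g=|h|^2$, where $h$ has frequencies $0,\dots,L$. The Cauchy–Schwarz inequality and Parseval's identity give
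$$g'(0)^2\le4g(0)|h'(0)|^2\le4g(0)L^3\,\frac1{2\pi}\int_{-\pi}^\pi g.$$
Now use (8) and substitute $u=\sin\theta$. □

*Proof of Proposition 2.* Since $\rho\le1$, we may assume $r\ge6d$. Evaluate the correction at $\Delta b=(0,\rho z)$. Write $x_i^\pm=p_i^\pm(z)/\tau(z)$ and $P_i=p_i^++p_i^-$. For $\|z\|_1\le1$,
$$p_i^\pm\ge0,\qquad p_i^+-p_i^-=\rho z_i\tau,\qquad\sum_iP_i=\tau>0.\tag{9}$$
These relations survive averaging over simultaneous permutations of the coordinates and the indices $i$. We may therefore assume that the family is invariant under such permutations. In particular, $\tau$ is a symmetric polynomial.

Let $N=c_2d$, where the integer $c_2$ is chosen below. For $t\in\mathbb R^j$, put $\ell=1-\|t\|_1$, and define
$$\langle f\rangle_j=\int_{\|t\|_1\le1}f(t,0)\,\ell^N\,dt,\qquad I_j=\langle\tau\rangle_j>0.$$
By symmetry and (9),
$$\langle P_{j+1}\rangle_j\le\frac{I_j}{r-j},\qquad\langle P_{j+1}\rangle_{j+1}\le\frac{I_{j+1}}{j+1}.$$

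Fix $t$ with $\ell>0$, and apply Lemma 1 to the two polynomials $u\mapsto p_{j+1}^\pm(t,\ell u,0)$. Their derivatives at zero differ by $\rho\ell\,\tau(t,0)$. With $M=c_1(N\log2N)^3$, the substitution $v=\ell u$ gives
$$\rho\,\ell^{N+3/2}\tau(t,0)\le\Big(M\,P_{j+1}(t,0)\,\ell^N\int_{-\ell}^\ell P_{j+1}(t,v,0)(\ell-|v|)^N\,dv\Big)^{1/2}.$$
Integrating over $t$ and using the Cauchy–Schwarz inequality, we find
$$\rho\,\langle\tau\ell^{3/2}\rangle_j\le\Big(\frac{M\,I_jI_{j+1}}{(r-j)(j+1)}\Big)^{1/2}.\tag{10}$$

We first bound the left side of (10) for $j\le3d$. Along a ray $t=s\omega$ with $\|\omega\|_1=1$, the integrand of $I_j$ in polar coordinates is $g(s)(1-s)^N$, where $g(s)=\tau(s\omega,0)s^{j-1}$. The polynomial $g$ is nonnegative on $[0,1]$ and has degree less than $4d$. Expansion in the Legendre polynomials of $[0,1/4]$ shows that $\max_{[0,1]}g\le c_3^d\int_0^{1/4}g$. Choose $c_2$ with $(3/2)^{c_2}\ge c_3$. Then
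$$\int_{1/2}^1g(s)(1-s)^N\,ds\le2^{-N}c_3^d\int_0^{1/4}g\le\int_0^{1/4}g(s)(1-s)^N\,ds.$$
Thus at least half of $I_j$ comes from the set $\ell\ge1/2$. Consequently $\langle\tau\ell^{3/2}\rangle_j\ge2^{-5/2}I_j$.

Next we choose $j$ to make the right side of (10) small. By Dirichlet's integral, $\langle t^\alpha\rangle_j=2^j\alpha!\,N!/(N+j+|\alpha|)!$ when all exponents are even, and the integral vanishes otherwise. The number of monomials in $j$ variables with a given multiset of $l$ nonzero exponents is a constant multiple of $\binom jl$, where $l\le|\alpha|$. Since $\tau$ is symmetric, it follows that
$$I_j=\frac{2^jN!}{(N+j+d)!}\,F(j),$$
where $F$ is a polynomial of degree at most $d$ that is positive at $1,\dots,r$.

Lagrange interpolation at $d,\dots,2d$ gives
$$F(3d)\le\frac{(4d)^d}{d!}\max_{j=d,\dots,2d}F(j)\le11^d\max_{j=d,\dots,2d}F(j).$$
So $F(j+1)>11F(j)$ cannot hold for all integers $d\le j<3d$. For some such $j$, we therefore have $I_{j+1}\le22I_j/N$. For this $j$, inequality (10) yields $\rho^2\le c_4M/(Nrd)$, which is the assertion. □

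## 4. Guarantees for Linear and Semidefinite Programming

### 4.1. General Results for Convex Bodies

The lower bound in Theorem 1 is a consequence of the next result.

**Theorem 2.** *Let $K\subset\mathbb R^r$ be nonempty, compact and convex, with $K=-K$. Let $k\ge1$ and $0<\rho<\zeta_k(r+1)$. Then there are finitely many points $a_i\in K$ and polynomials $p_i$ of degree at most $2k$ such that, for every $z\in K$,*
$$p_i(z)\ge0,\qquad\tau(z):=\sum_ip_i(z)>0,\qquad\sum_i\frac{p_i(z)}{\tau(z)}\,a_i=\rho z.$$

By (6), the conclusion fails for the Euclidean ball when $r\ge2$ and $\rho>\zeta_k(r)$. Thus the threshold is best possible up to a shift of one in the dimension.

We need two lemmas. Let $\Pi_j$ be the space of polynomials on $\mathbb R^r$ of degree at most $j$, with $\Pi_{-1}=\{0\}$. The first lemma is a standard consequence of Macaulay's theory of Hilbert functions, and we include its short proof.

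**Lemma 2.** *Let $\nu$ be a compactly supported probability measure on $\mathbb R^r$. Define $h_j$ so that $h_0+\dots+h_j$ is the dimension of the image of $\Pi_j$ in $L^2(\nu)$. Then $jh_j\le(j+r-1)h_{j-1}$ for all $j\ge1$.*

*Proof.* Order the monomials by degree, and then lexicographically. Call a monomial *standard* if it is not $\nu$-almost everywhere a linear combination of earlier ones. There are $h_j$ standard monomials of degree $j$, and every divisor of a standard monomial is standard. Summing over standard exponents only, we obtain
$$jh_j=\sum_{|\alpha|=j}\sum_{i=1}^r\alpha_i\le\sum_{|\gamma|=j-1}\sum_{i=1}^r(\gamma_i+1)=(j+r-1)h_{j-1}.\qquad\square$$

Now let $\mu$ be a finite, compactly supported positive measure that is invariant under $a\mapsto-a$. Assume that no nonzero polynomial vanishes $\mu$-almost everywhere. Let $H_j$ be the orthogonal complement of $\Pi_{j-1}$ in $\Pi_j$ with respect to $\mu$. Its reproducing kernel is $\kappa_j(a,z)=\sum_\phi\phi(a)\phi(z)$, where $\phi$ runs over an orthonormal basis of $H_j$.

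The second lemma produces nonnegative weights whose barycenter is exactly parallel to $z$, even though $\mu$ need not have any rotational symmetry.

**Lemma 3.** *Given numbers $f_0,\dots,f_k$ and $f_{k+1}=0$, put*
$$W(a,z)=\Big(\sum_{j=0}^kf_j\kappa_j(a,z)\Big)^2+\Big(\sum_{j=0}^kf_{j+1}\kappa_j(a,z)\Big)^2.$$
*Then $\int W(a,z)\,d\mu(a)=\sigma(z)$ and $\int W(a,z)\,a\,d\mu(a)=\tau(z)z$ for all $z$, where*
$$\sigma(z)=\sum_{j=0}^k(f_j^2+f_{j+1}^2)\kappa_j(z,z),\qquad\tau(z)=2\sum_{j=0}^kf_jf_{j+1}\kappa_j(z,z).\tag{11}$$

*Proof.* The first identity follows from orthogonality.

For the second, note that reflection in the origin preserves $H_j$. If $\phi\in H_j$, then $\phi(-a)-(-1)^j\phi(a)$ lies in $H_j\cap\Pi_{j-1}=\{0\}$. So the elements of $H_j$ have the parity of $j$. Consider the vectors
$$\int\kappa_i(a,z)\kappa_j(a,z)\,a\,d\mu(a).$$
They vanish for $i=j$ by parity, and for $|i-j|\ge2$ by orthogonality. Write $T_j(z)$ for the vector with $i=j+1$, and set $T_{-1}=0$.

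The components of $a\mapsto\kappa_j(a,z)a$ lie in $\Pi_{j+1}$, whose reproducing kernel is $\kappa_0+\dots+\kappa_{j+1}$. Reproducing their values at $a=z$ gives
$$T_{j-1}(z)+T_j(z)=\kappa_j(z,z)\,z.\tag{12}$$
The first square in $W$ contributes $2\sum_{j=0}^kf_jf_{j+1}T_j$ to the integral. The second contributes $2\sum_{j=0}^kf_jf_{j+1}T_{j-1}$. Adding these and using (12) completes the proof. □

*Proof of Theorem 2.* The case $K=\{0\}$ is trivial. Otherwise we work in the linear span of $K$, where $K$ has nonempty interior. This span has dimension at most $r$, so the inequality of Lemma 2 remains valid as stated.

Call a pair of polynomials $(\sigma,\tau)$ *admissible* if there are finitely many $a_i\in K$ and $q_i\in\Pi_k$ such that, identically in $z$,
$$\sum_iq_i(z)^2=\sigma(z),\qquad\sum_iq_i(z)^2a_i=\tau(z)z.$$
Both polynomials then have degree at most $2k$, and the admissible pairs form a convex cone.

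It suffices to find an admissible pair with $\tau-\rho\sigma>0$ on $K$. Indeed, we may then take $p_i=\rho q_i^2$ and add the point $a_0=0$ with weight $p_0=\tau-\rho\sigma$.

Suppose that no such pair exists. In the space of continuous functions on $K$, separate the cone of functions $\tau-\rho\sigma$ from the open cone of positive functions. The Hahn–Banach and Riesz theorems give a probability measure $\nu$ on $K$ with
$$\int(\tau-\rho\sigma)\,d\nu\le0\quad\text{for every admissible pair.}\tag{13}$$
If $(\sigma(z),\tau(z))$ is admissible, then so is $(\sigma(-z),\tau(-z))$, using $-a_i$ and $q_i(-z)$. Hence we may assume that $\nu$ is symmetric about the origin. Let $h_j$ be as in Lemma 2, with $h_{-1}=0$.

Put $\zeta=\zeta_k(r+1)$ and $f_j=G_j(\zeta)$, where the $G_j$ belong to dimension $r+1$. Then $f_0=1$, $f_1=\zeta<1$ and $f_{k+1}=0$. By interlacing of zeros, $f_j>0$ for $j\le k$. Recurrence (4) reads
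$$(2j+r-1)\zeta f_j=(j+r-1)f_{j+1}+jf_{j-1}.$$
Induction on $j$ shows that $f_0\ge f_1\ge\dots\ge f_{k+1}$. Together with Lemma 2, this gives, for $1\le j\le k$,
$$h_jf_{j+1}+h_{j-1}f_{j-1}-\zeta(h_j+h_{j-1})f_j=\frac{(f_{j-1}-f_{j+1})\big((j+r-1)h_{j-1}-jh_j\big)}{2j+r-1}\ge0.$$
For $j=0$, we have $h_0f_1-\zeta h_0f_0=0$. Multiplying by $f_j$ and summing over $j=0,\dots,k$, we obtain
$$2\sum_{j=0}^kf_jf_{j+1}h_j\ \ge\ \zeta\sum_{j=0}^k(f_j^2+f_{j+1}^2)h_j.\tag{14}$$

Apply Lemma 3 with these $f_j$ and with $\mu=\nu+\varepsilon\lambda$, where $\varepsilon>0$ and $\lambda$ is Lebesgue measure on $K$. The resulting pair $(\sigma_\varepsilon,\tau_\varepsilon)$ is admissible. To see this, note that $a\mapsto(W(a,\cdot),W(a,\cdot)a)$ is continuous on $K$ and takes values in a finite-dimensional space. By Carathéodory's theorem, its integral is a finite nonnegative combination of its values.

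Let $\Gamma$ and $\Gamma'$ be the Gram matrices of the monomial basis of $\Pi_j$ for $\nu$ and $\lambda$, respectively. Since $\Gamma'$ is positive definite,
$$\sum_{i\le j}\int\kappa_i(z,z)\,d\nu(z)=\operatorname{Trace}\big((\Gamma+\varepsilon\Gamma')^{-1}\Gamma\big)\longrightarrow\operatorname{rank}\Gamma\qquad(\varepsilon\to0).$$
Thus $\int\kappa_j(z,z)\,d\nu\to h_j$. By (11) and (14),
$$\lim_{\varepsilon\to0}\int(\tau_\varepsilon-\rho\sigma_\varepsilon)\,d\nu\ \ge\ (\zeta-\rho)\sum_{j=0}^k(f_j^2+f_{j+1}^2)h_j\ \ge\ \zeta-\rho>0.$$
This contradicts (13). □

In degree two, John's theorem gives an explicit solution without a denominator. Suppose $K$ has interior. In suitable coordinates, $K$ lies in the unit ball and contains unit vectors $u_i$ with $\sum_i\lambda_iu_iu_i^T=I$ and $\lambda_i>0$. Give the points $\pm u_i$ the weights $\lambda_i(1\pm\sqrt r\,u_i^Tz)^2/(4r)$, and give the origin the weight $(1-\|z\|^2)/2$. These weights sum to one and have barycenter $z/\sqrt r$.

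We also record a consequence for approximation by polytopes. Barvinok [3, Corollary 1.3] proves it for $\gamma>\sqrt{\mathrm e}/2\approx0.82$, with $8\binom{r+j}j$ vertices.

**Corollary 2.** *Let $\gamma>1/\sqrt2$. If $j$ is large enough in terms of $\gamma$, and $r$ is large enough in terms of $\gamma$ and $j$, then every convex body $K=-K$ in $\mathbb R^r$ contains a symmetric polytope $Q$ with at most $\binom{r+j}j$ vertices such that $K\subset\gamma\sqrt{r/j}\,Q$.*

*Proof.* Apply Theorem 2 with $k=\lfloor j/2\rfloor-1$. Use Carathéodory's theorem for cones on the sum of the polynomial vectors $(p_i,p_ia_i)$. It shows that $(r+1)\binom{r+2k}{2k}=O(r^{j-1})$ points suffice. The polytope $Q=\operatorname{conv}\{\pm a_i\}$ contains $\rho K$. Finally, $\sqrt r\,\zeta_k(r+1)\to\xi_k$ as $r\to\infty$, and $\xi_k\sim2\sqrt k\sim\sqrt{2j}$ as $j\to\infty$. □

### 4.2. Construction of the Corrections

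We return to the region $K$ of Section 2.2. Part (i) below completes the proof of Theorem 1. Part (ii) shows that, with two more degrees, the correction can be made a higher-order extension of the step of [21].

**Proposition 3.** *Let $\bar Z$ be any strictly feasible point of (1) for $\Delta b=0$. Let $k\ge1$ and $0<\rho<\zeta_k(m+1)$.*

*(i) Some correction of degree $2k$ covers the fraction $\rho$ with zero duality gap.*

*(ii) Some correction $Z$ of degree $2k+2$ covers the fraction $\rho$, is strictly feasible throughout $\rho K$, and satisfies $Z(\Delta b)=Z^N(\Delta b)+O(\|\Delta b\|^2)$ as $\Delta b\to0$.*

*Proof.* Apply Theorem 2 to $K\subset\mathbb R^m$. For each $a_i$, choose $X_i\in\mathcal F$ with $\mathcal AX_i=b+a_i$. With $z=\Delta b/\rho$, define
$$X=\sum_i\frac{p_i(z)}{\tau(z)}X_i,\qquad y=y^*,\qquad S=S^*.$$
For $\Delta b\in\rho K$, we have $X\in\mathcal F$ and $\mathcal AX=b+\rho z=b+\Delta b$. This proves (i).

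For (ii), choose $\rho<\rho'<\zeta_k(m+1)$, and let $Z^0$ be the correction from (i) for $\rho'$. For $0<\eta<1-\rho/\rho'$, put
$$Z^1(\Delta b)=(1-\eta)Z^0\big(\Delta b/(1-\eta)\big)+\eta\bar Z.$$
This correction has degree $2k$. On $\rho K$, its denominator $\tau_1$ is positive and its value is strictly feasible. Since $Z^0$ is bounded on $\rho'K$ and has zero gap, the gap of $Z^1$ is $O(\eta)$ uniformly on $\rho K$. Fix $\eta$ so that this gap is at most $\bar X\bullet\bar S$.

For $\delta>0$, define
$$Z=\frac{\|\Delta b\|^2\tau_1Z^1+\delta Z^N}{\|\Delta b\|^2\tau_1+\delta}.$$
This correction has degree $2k+2$ and agrees with $Z^N$ to first order at zero. On $\rho K$, it is a convex combination of $Z^1$ and $Z^N$. Hence it satisfies the equality constraints. It also satisfies the gap bound, because the left side of (3) is linear in the triple.

It remains to check strict feasibility. In some open ball about zero, $Z^N$ is strictly feasible, and therefore so is $Z$ on the part of $\rho K$ inside that ball. On the compact remainder of $\rho K$, the map $Z$ converges uniformly to $Z^1$ as $\delta\to0$. Thus every sufficiently small $\delta$ has the required properties. □

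## 5. Discussion

We have determined, within a factor $1+O(1/m)$, the fraction of the symmetrized partition region that corrections of any even degree can guarantee. For an LP with a unique, nondegenerate solution, degree one is already asymptotically exact [21]. Under degeneracy, no bounded degree can guarantee more than $O(m^{-1/2})$ of the region, even for the small example (7). Guaranteeing half of the region takes degree $(2/\sqrt3-1+o(1))m$.

The limitations apply to a single formula that serves all directions of perturbation, as the Newton step does. They do not constrain procedures that branch on $\Delta b$, for instance through ratio tests or clipped targets.

The guarantees are existence results. They use the optimal face and a separation argument, and we do not claim that the corrections can be computed efficiently. Their role is to show that the limitations cannot be strengthened beyond the stated margin.

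Two questions remain. Our construction uses a denominator in degrees above two, and we do not know whether polynomial corrections can match it. We also do not know whether $\zeta_k(r+1)$ can be replaced by $\zeta_k(r)$ in Theorem 2. That would make the Euclidean ball exactly extremal, as it is for $k=1$.
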